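# Linear Equations with Separable Data over Directed Networks: An Exact Condition for Solvability Without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a directed network seek to solve a linear equation whose matrix and right-hand side are the sums of their local ones. We determine when a linear time-invariant algorithm can do so with gains that use no information about the network. If the local matrices range over a compact set, such an algorithm exists if and only if, for all $P,Q$ in the convex hull of the set, $P$ is invertible and $P^{-1}Q$ has real eigenvalues. When the condition fails, every such algorithm is unstable or incorrect on some directed ring, whatever the dimensions of its states and messages. When it holds, one algorithm converges exponentially on all strongly connected weight-balanced digraphs. With one more scalar state, it also does so on time-varying unbalanced ones.

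## I. Introduction

In sensor fusion and related tasks, agent $i$ holds a matrix $A_i$ and a vector $b_i$, and the network must solve $(\sum_iA_i)x=\sum_ib_i$. A distributed solver is most useful if its gains are local too, so that agents can be programmed before the network is known. Over digraphs, the available linear solvers either assume positive definite local matrices or tune a gain using global quantities. This paper determines exactly which data force the tuning.

*Literature Review:* Spanos, Olfati-Saber and Murray [2] and Lu and Tang [3] treat positive definite $A_i$ by matrix-weighted averaging. Xiao, Boyd and Lall [4] average all entries of the data and then invert, which is a nonlinear operation. The solver of Mou, Liu and Morse [5] needs no tuning, but assumes that the solution satisfies each local equation separately.

Our starting point is the work of Srivastava and Cortés [1], which allows digraphs and singular or nonsymmetric $A_i$. Their guarantee requires a gain above a threshold computed from the Laplacian and all the matrices. They observe that the threshold is conservative, which raises the question of whether a better algorithm could do without it.

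Fixed gains are known to destabilize second- and higher-order consensus on large directed rings [6], and related obstructions hold for vehicle strings [7]. Those results concern particular control structures and do not classify problem data. Functions computable by anonymous agents with nonlinear updates are studied in [8]. Our construction uses determinantal representations of hyperbolic polynomials, for which the closest works are [9], [10].

*Statement of Contributions:* We give a necessary and sufficient condition for a tuning-free linear solver to exist (Theorem III.2). Necessity covers vector messages, multi-hop relaying, and arbitrary dependence of the gains on the local matrix. It shows that a single singular local matrix, or an arbitrarily small skew-symmetric perturbation of the identity, makes knowledge of the network indispensable. Sufficiency reaches data that cannot be made positive definite by a change of coordinates. For such data it also covers time-varying unbalanced networks, a case left open in [1].

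*Notation:* Vector inequalities are entrywise, $\rho$ is the spectral radius, and $\lambda_2$ is the smallest nonzero eigenvalue. The matrix of $j\times j$ minors of $T$ is $\wedge^jT$, and it is multiplicative in $T$. A form is a homogeneous polynomial. We write $\omega^\nu=\prod_k\omega_k^{\nu_k}$ and $\mathrm i=\sqrt{-1}$.

## II. Preliminaries

*Graph Theory:* A weight $a_{ij}>0$ means that agent $i$ hears agent $j$. As in [1], the Laplacian is $\mathsf L=\operatorname{diag}(d_i)-[a_{ij}]$ with $d_i=\sum_ja_{ji}$, so $\mathbf 1^\top\mathsf L=0$. The digraph is weight-balanced if $\mathsf L\mathbf 1=0$. In a *ring* of $n\ge2$ agents, agent $i$ hears only agent $i+1$ (mod $n$), with weight one.

A time-varying digraph is *uniformly connected* if its weights are bounded and piecewise continuous, and there are $T,\delta>0$ such that, for each $t$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected digraph.

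*Hyperbolic Polynomials:* A form $p$ is hyperbolic in a real direction $e$ if $p(e)\ne0$ and $\lambda\mapsto p(z+\lambda e)$ has only real roots for each real $z$. Then $p/p(e)$ is real. The component of $\{z\text{ real}:p(z)\neq0\}$ containing $e$ is an open convex cone, the hyperbolicity cone, and $p$ is hyperbolic in every direction in it [11].

We call $p$ *positively hyperbolic* if it is hyperbolic in every nonzero direction $e\ge0$. Equivalently,

$$p(\zeta)\ne0\quad\text{whenever }\operatorname{Re}\zeta\ge0\text{ and }\operatorname{Re}\zeta\ne0. \tag{1}$$

*Linear Recurrences:* Let $S_k$ shift the $k$th argument of $f:\mathbb Z^q_{\ge0}\to\mathbb C$ by one. Suppose $\chi_k(S_k)f=0$ for monic polynomials $\chi_1,\dots,\chi_q$. When all $\nu_k\ge\deg\chi_k$, there is a unique expansion

$$f(\nu)=\sum_\omega\omega^\nu f_\omega(\nu), \tag{2}$$

where $\omega_k$ runs over the nonzero roots of $\chi_k$ and the $f_\omega$ are polynomials. We use the following consequence.

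(E) If all roots have modulus at most one and $f(\nu)=O(\|\nu\|^l)$, then $\deg f_\omega\le l$ for each $\omega$ whose entries all have modulus one.

To see this, suppose the largest such degree is $l'>l$. Choose an integer vector $\theta>0$ at which one of the degree-$l'$ parts $f^{(l')}_\omega$ is nonzero. Let $N\to\infty$ with $\omega^{N\theta}\to1$ for all these $\omega$, as Dirichlet's approximation theorem permits. Then $N^{-l'}f(N\theta+\nu)\to0$ gives $\sum_\omega\omega^\nu f_\omega^{(l')}(\theta)=0$ for all $\nu$, contradicting uniqueness.

## III. Problem Formulation

Agents $1,\dots,n$ seek the solution of

$$Ax=b,\qquad A=\sum_{i=1}^nA_i,\quad b=\sum_{i=1}^nb_i. \tag{3}$$

The $b_i\in\mathbb R^m$ are arbitrary. The $A_i$ belong to a set $\mathcal C\subset\mathbb R^{m\times m}$ known to the designer. We assume throughout that some finite sum of elements of $\mathcal C$, with repetitions allowed, is invertible.

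A *linear protocol* is a rule

$$\begin{aligned}
\dot\xi_i&=F(A_i)\xi_i+G(A_i)u_i, &\quad \xi_i(0)&=E(A_i)b_i,\\
w_i&=H(A_i)\xi_i+J(A_i)u_i, & x_i&=C(A_i)\xi_i,\\
u_i&=\textstyle\sum_ja_{ij}(w_j-w_i).
\end{aligned} \tag{4}$$

The states $\xi_i$ and the messages $w_i\in\mathbb R^d$ may have any finite dimensions. The six real matrices are arbitrary functions of $A_i$, except that $J(A_i)$ is strictly lower triangular. This allows finitely many rounds of relaying and excludes algebraic loops. The rule may depend on $\mathcal C$, but not on $n$ or on the graph. A constant input $b_i$ can be stored in $\xi_i$.

The protocol *works* on a digraph if, for all $A_1,\dots,A_n\in\mathcal C$:

- (P1) the closed-loop matrix has no eigenvalue with positive real part;
- (P2) if $A$ is invertible, then $x_i(t)\to A^{-1}b$ for all $i$ and all $b_1,\dots,b_n$.

**Remark 1** *(The role of direction):* Let $\mathbf A=\operatorname{diag}(A_i)$ and $\mathbf L=\mathsf L\otimes I$. With its gains held fixed, the balanced-network algorithm of [1] is the linear protocol

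$$\dot{\mathbf x}=-\alpha\mathbf L\mathbf x-\beta\mathbf A^\top\mathbf y,\qquad \dot{\mathbf y}=\mathbf A\dot{\mathbf x}-\gamma\mathbf L\mathbf y,$$

started at $(0,-\mathbf b)$. If $\mathsf L$ is symmetric, the substitution $\mathbf y=\mathbf A\mathbf x-\mathbf b-\mathbf L^{1/2}\mathbf z$ turns it into a scaled gradient flow of $\alpha\mathbf x^\top\mathbf L\mathbf x+\beta\|\mathbf y\|^2$ in $(\mathbf x,\mathbf z)$. It therefore works on all connected undirected graphs, for every $\mathcal C$. The restrictions found below are due to direction. •

We call $\mathcal C$ *hyperbolic* if, for all $P,Q\in\operatorname{conv}\mathcal C$, the matrix $P$ is invertible and $P^{-1}Q$ has only real eigenvalues. Given matrices $B_1,\dots,B_q$, write $B(\theta)=\sum_k\theta_kB_k$ and $p(\theta)=\det B(\theta)$.

**Lemma III.1** *(Polynomial form of the condition):*

(a) If $p$ is positively hyperbolic, then $\{B_1,\dots,B_q\}$ is hyperbolic.

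(b) If $\mathcal C$ is compact and hyperbolic, then $\mathcal C\subset\operatorname{conv}\{B_1,\dots,B_q\}$ for some matrices whose $p$ is positively hyperbolic.

*Proof:* Part (a) is the definition of hyperbolicity, applied in the direction of the coefficient vector of $P$.

For (b), choose a basis of $\operatorname{span}\mathcal C$ inside $\mathcal C$, and let $P$ be its average. For $Z\in\operatorname{span}\mathcal C$ and small $\epsilon>0$, the matrix $P+\epsilon Z$ is a positive multiple of an element of $\operatorname{conv}\mathcal C$. Hence $P^{-1}Z$ has real spectrum, and $\det$ is hyperbolic on $\operatorname{span}\mathcal C$ in the direction $P$. The connected set $\operatorname{conv}\mathcal C$ lies in the hyperbolicity cone. Cover $\mathcal C$ by finitely many simplices inside this open cone, and let the $B_k$ be their vertices. ∎

We can now state the main result.

**Theorem III.2** *(Solvability without tuning):* For compact $\mathcal C$, the following are equivalent.

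(i) Some linear protocol works on all rings.

(ii) Some linear protocol works, with exponential convergence, on all strongly connected weight-balanced digraphs.

(iii) $\mathcal C$ is hyperbolic.

*Proof:* Rings are weight-balanced, so (ii) implies (i). Theorem IV.4 shows that (i) implies (iii), and Theorem V.4 shows that (iii) implies (ii). ∎

## IV. Limitations Over Directed Rings

Fix a protocol that works on all rings, and fix $B_1,\dots,B_q\in\mathcal C$ with $p\not\equiv0$. We first show that stability forces the leading term of the characteristic function of a long ring to be positively hyperbolic. We then show that correctness forces $p$ to divide a power of this term.

### A. Consequences of Stability

Say that an agent has type $k$ if it holds $B_k$. Substituting $u_i=w_{i+1}-w_i$ in (4) gives

$$\dot\xi_i=F_k\xi_i+G_kw_{i+1},\qquad w_i=H_k\xi_i+J_kw_{i+1},$$

for suitable matrices, where $J_k=(I+J(B_k))^{-1}J(B_k)$ is strictly lower triangular. Put

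$$T_k(s)=J_k+H_k(sI-F_k)^{-1}G_k .$$

A nonempty word $\kappa=k_1\cdots k_n$ lists the types around a ring. We write $|\kappa|=n$ and $T_\kappa=T_{k_1}\cdots T_{k_n}$. Let $\Sigma$ be the set of eigenvalues of all the $F_k$, and let $\Omega=\{\operatorname{Re}s>0\}\setminus\Sigma$.

**Lemma IV.1** *(Eigenvalues of the loop):* There are $c,s_0>0$ such that, for every word $\kappa$:

(a) $\rho(T_\kappa(s))<1$ on $\Omega$.

(b) Each $\operatorname{tr}\wedge^jT_\kappa(s)$ is bounded by $2^d$ for $\operatorname{Re}s\ge0$. For $|s|\le s_0$, it is analytic and bounded by $2^de^{c|\kappa||s|}$.

(c) Every eigenvalue branch $\lambda(s)$ of $T_\kappa(s)$ near $s=0$ with $|\lambda(0)|=1$ satisfies $\lambda(s)=\lambda(0)(1-\alpha s+o(s))$ for some $\alpha>0$.

*Proof:* (a) The matrix $T_\kappa(\infty)$ is nilpotent and $\Omega$ is connected. If (a) fails, $T_\kappa$ therefore has an eigenvalue $\lambda_1$ of modulus one at some point of $\Omega$. The function $\det(\lambda_1I-T_\kappa(s))$ is not identically zero. By Hurwitz's theorem, a root of unity $\omega$ close to $\lambda_1$ is an eigenvalue of $T_\kappa(s_1)$ for some $s_1\in\Omega$. Take $N\ge2$ with $\omega^N=1$. The ring $\kappa^N$ then has a nonzero solution proportional to $e^{s_1t}$, contradicting (P1).

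(b) The first bound follows from (a) and continuity. The poles of the rational function $\operatorname{tr}\wedge^jT_\kappa$ thus lie in $\Sigma_-=\Sigma\cap\{\operatorname{Re}s<0\}$. Their orders are at most $c_0|\kappa|$ for a fixed integer $c_0$. Let $\beta(s)=\prod_{a\in\Sigma_-}(s-a)/(s+\bar a)$. The maximum principle bounds $\beta^{c_0|\kappa|}\operatorname{tr}\wedge^jT_\kappa$ by $2^d$ on the left half-plane. Since $|\beta(0)|=1$, the second bound follows.

(c) By (b), the eigenvalues are convergent Puiseux series without negative powers. By (a), the branch is not constant. Hence $\log(\lambda(s)/\lambda(0))=-\alpha s^\gamma(1+o(1))$ with $\alpha\neq0$ and $\gamma>0$ rational.

Every determination of the series is an eigenvalue, so $\operatorname{Re}(\alpha s^\gamma)\ge0$ for $\operatorname{Re}s>0$ and every determination of $s^\gamma$. If $\gamma$ were not an integer, the determinations would sum to zero. All these real parts would then vanish identically, which is impossible. For integer $\gamma$, the inequality forces $\gamma=1$ and $\alpha>0$. ∎

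An eigenvalue at $s=0$ might approach one as the ring grows without ever being equal to one. The next result rules this out by inserting a fixed group of agents.

**Lemma IV.2** *(Choice of a prefix):* There are a word $g$, an integer $r\ge0$ and a sequence of integers $N\to\infty$ with the following properties, where $\kappa(\nu)=g\,1^{\nu_1}\cdots q^{\nu_q}$.

(a) $\lambda(0)^N\to1$ for each eigenvalue branch of each $T_k$ with $|\lambda(0)|=1$.

(b) For each integer vector $\theta>0$, the polynomials $\det(zI-T_{\kappa(N\theta)}(s))|_{s=0}$ converge. The root $z=1$ has multiplicity exactly $r$, both in the limit and for all large $N$.

*Proof:* Dirichlet's theorem gives (a).

The $T_k$ may have poles at zero, so we first replace them by bounded matrices. The joint spectral radius of a finite family equals $\sup_\kappa\rho(T_\kappa)^{1/|\kappa|}$ [12]. Thus, for small $s>0$, some norm on $\mathbb R^d$ satisfies $\|T_k(s)\|\le1+s$ for all $k$. Choose an Auerbach basis for this norm, that is, a basis of unit vectors whose dual vectors also have norm one. In this basis the entries of $T_\kappa(s)$ are bounded by $(1+s)^{|\kappa|}$.

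Letting $s\to0$ along a subsequence gives matrices $\bar T_k$ whose products have entries bounded by one. Moreover, $\det(zI-\bar T_\kappa)=\det(zI-T_\kappa(s))|_{s=0}$.

The closure $\mathcal S$ of these products is a compact semigroup. For $X\in\mathcal S$, let $\mu(X)$ be the multiplicity of the eigenvalue one, and let $e(X)$ be the spectral projection for the eigenvalues of modulus one. These eigenvalues are semisimple, so $e(X)$ is a limit of high powers of $X$ and lies in $\mathcal S$. By (a),

$$\bar T_1^{N\theta_1}\cdots\bar T_q^{N\theta_q}\to\Pi:=e(\bar T_1)\cdots e(\bar T_q).$$

It suffices to find $g$ such that $\mu$ is constant near $\bar T_g\Pi$ in $\mathcal S$.

Let $\varrho$ be the least rank in $\mathcal S$. Let $X_0$ minimize $\mu$ among the elements of rank $\varrho$, and put $r=\mu(X_0)$ and $e=e(X_0)$. Minimality of the rank gives $X_0=eX_0=X_0e$ and $e(e\Pi e)=e$. Consequently, some limit $Z$ of powers of $e\Pi e$ satisfies $Ze\Pi e=e$.

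Set $W=X_0Ze$. Then $W\Pi=eW\Pi$ has the same characteristic polynomial as $W\Pi e=X_0$. If $X\in\mathcal S$ is close to $W\Pi$, continuity of eigenvalues gives $\mu(X)\le r$ and $\operatorname{rank}(Xe(X))\le\varrho$. The latter implies $\mu(X)=\mu(Xe(X))\ge r$. Any $g$ with $\bar T_g$ close enough to $W$ now serves. ∎

From here on, limits in $N$ are taken along this sequence. Let $D(s;\nu)=\det(I-T_{\kappa(\nu)}(s))$, and let $D_r(\nu)$ be its coefficient of $s^r$. By Lemmas IV.1(c) and IV.2(b), for each integer vector $\theta>0$ and each large $N$,

$$D(s;N\theta)=O(s^r)\quad\text{as }s\to0. \tag{5}$$

**Proposition IV.3** *(Hyperbolicity of long rings):* There is a positively hyperbolic form $\Delta_r$ of degree $r$ such that $N^{-r}D_r(N\theta)\to\Delta_r(\theta)$ for all integer vectors $\theta\ge2^d\mathbf 1$.

*Proof:* Let $\chi_k(z;s)$ be the characteristic polynomial of $\bigoplus_{j=1}^d\wedge^jT_k(s)$. It has degree $2^d-1$, its coefficients are analytic at $s=0$, and its roots are nonempty products of eigenvalues of $T_k(s)$. Fix $j\ge1$ and write

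$$f(s;\nu)=\operatorname{tr}\wedge^jT_{\kappa(\nu)}(s)=\sum_lf_l(\nu)s^l .$$

By the Cayley–Hamilton theorem, $\chi_k(S_k;s)f=0$.

*Step 1: a scaling limit exists.* Since $\chi_k(z;s)-\chi_k(z;0)$ is divisible by $s$, we have $\chi_k(S_k;0)^{l+1}f_l=0$. Cauchy's estimate and Lemma IV.1(b) give $f_l(\nu)=O(\|\nu\|^l)$. By (E) and Lemma IV.2(a), $N^{-l}f_l(N\theta)$ converges, for integer $\theta>0$, to a form of degree $l$ in $\theta$.

The functions $\sigma\mapsto f(\sigma/N;N\theta)$ are uniformly bounded on compact sets, and their Taylor coefficients converge. They therefore converge locally uniformly to an entire function $\phi(\sigma,\theta)$. Homogeneity of the coefficients gives

$$\phi(\sigma,\theta)=\phi(\sigma/2,2\theta). \tag{6}$$

*Step 2: the limit is a sum of pure delays.* The sequence $\theta\mapsto f(\sigma/N;N\theta)$ is annihilated by $\prod_\lambda(S_k-\lambda^N)$, where $\lambda$ runs over the roots of $\chi_k(\cdot\,;\sigma/N)$. By Lemma IV.1(c), each $\lambda^N$ tends to zero or to $e^{-\alpha\sigma}$, with $\alpha$ in a fixed finite nonempty set $\Lambda\subset(0,\infty)$. The function $\phi$ satisfies the limiting recurrences.

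Take $\sigma\neq0$ small and imaginary. Then $|\phi|\le2^d$, so (2) and (E) give

$$\phi(\sigma,\theta)=\sum_{\alpha\in\Lambda^q}c_\alpha(\sigma)e^{-\sigma\alpha^\top\theta},\qquad\theta\ge2^d\mathbf 1 .$$

By (6) and uniqueness, $c_\alpha(\sigma)=c_\alpha(\sigma/2)$. Repeated halving and the identity theorem show that $\phi(\sigma,\theta)=\Phi_j(\sigma\theta)$ for all $\sigma\in\mathbb C$, where

$$\Phi_j(\zeta)=\sum_{\alpha\in\Lambda^q}c_\alpha e^{-\alpha^\top\zeta}$$

has constant coefficients.

*Step 3: the frequencies of the types decouple.* Define

$$\Delta(z;\zeta)=z^d+\sum_{j=1}^d(-1)^j\Phi_j(\zeta)z^{d-j},$$

and denote its roots by $z_1(\zeta),\dots,z_d(\zeta)$. By Lemma IV.1(a), these have modulus at most one when $\zeta=\mathrm i\tau\theta$, with $\tau>0$ and integer $\theta\ge2^d\mathbf 1$. Such points are dense in $\mathrm i\mathbb R^q_{>0}$.

There are arbitrarily large $\tau$ for which all $e^{\mathrm i\alpha\tau}$, $\alpha\in\Lambda$, are arbitrarily close to one. Translating by $\mathrm i\tau\mathbf 1$ therefore extends the bound to all of $\mathrm i\mathbb R^q$.

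Let $a=(\min\Lambda)/d$, and consider the numbers $z_l(\zeta)e^{a\mathbf 1^\top\zeta}$. Their elementary symmetric functions $\Phi_j(\zeta)e^{ja\mathbf 1^\top\zeta}$ are entire and bounded on $\{\operatorname{Re}\zeta\ge0\}$. The same then holds for each of their power sums. The power sums are bounded by $d$ on $\mathrm i\mathbb R^q$. By the Phragmén–Lindelöf principle in each variable, they are bounded by $d$ on $\{\operatorname{Re}\zeta\ge0\}$. Finitely many numbers with bounded power sums have modulus at most one, so

$$|z_l(\zeta)|\le e^{-a\mathbf 1^\top\operatorname{Re}\zeta}\qquad\text{for }\operatorname{Re}\zeta\ge0. \tag{7}$$

*Step 4: the leading term.* We have $\Delta(1;\sigma\theta)=\lim D(\sigma/N;N\theta)$. By (5), the Taylor series of $\Delta(1;\zeta)$ has no terms of degree below $r$. Its part $\Delta_r$ of degree $r$ is the limit in the statement.

By Lemma IV.2(b), exactly $r$ of the $z_l(0)$ equal one. For $\zeta$ as in (1) and small $\epsilon>0$, inequality (7) gives

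$$|\Delta(1;\epsilon\zeta)|=\prod_l|1-z_l(\epsilon\zeta)|\ge c'\big(1-e^{-a\epsilon\mathbf 1^\top\operatorname{Re}\zeta}\big)^r$$

with $c'>0$ independent of $\epsilon$. Dividing by $\epsilon^r$ and letting $\epsilon\to0$ shows that $\Delta_r(\zeta)\ne0$. ∎

### B. Consequences of Correctness

So far only (P1) has been used. Property (P2) ties $\Delta_r$ to the data.

**Theorem IV.4** *(Necessity):* If a linear protocol works on all rings, then $\mathcal C$ is hyperbolic. Compactness of $\mathcal C$ is not required.

*Proof:* Any finite subset of $\mathcal C$ can be enlarged to one with $p\not\equiv0$. By Lemma III.1(a), it suffices to show that $p$ is positively hyperbolic.

On the ring $\kappa(\nu)$, set $b_1=b$ and all other $b_i=0$. The type $k_1$ of agent 1 is the first letter of $g$. Write $T_{\kappa(\nu)}=T_{k_1}Y$. The Laplace transform of $x_1$ satisfies $s\hat x_1(s)=X(s;\nu)b$, where

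$$X=R_0+R_1Y(I-T_{k_1}Y)^{-1}R_2$$

and $R_0,R_1,R_2$ are rational in $s$ and independent of $\nu$. For any vectors $u,v$,

$$D\,v^\top Y(I-T_{k_1}Y)^{-1}u=D-\det\big(I-(T_{k_1}+uv^\top)Y\big).$$

Hence the entries of $\Gamma=DX$ are linear combinations of $1$ and the minors of $Y$, with coefficients independent of $\nu$. It follows that $(S_k-1)\chi_k(S_k;s)\Gamma=0$ for each $k$.

These recurrences are monic and analytic at $s=0$, so the order of the pole of $\Gamma$ at zero is bounded in $\nu$. As in Step 1, its Laurent coefficient $\Gamma_r(\nu)$ of $s^r$ is annihilated by a fixed power of $(S_k-1)\chi_k(S_k;0)$. Thus $\theta\mapsto\Gamma_r(N\theta)$ satisfies, in each variable, a monic recurrence of fixed order whose roots tend to $0$ or $1$.

Let $\theta\ge2^d\mathbf 1$ be an integer vector with $p(\theta)\neq0$. The global matrix of the ring $\kappa(N\theta)$ is $A_g+NB(\theta)$, where $A_g$ is the sum over the prefix. It is invertible for large $N$. By (P2) and the final value theorem, $X(s;N\theta)$ tends to its inverse as $s\to0$. Then (5) and Proposition IV.3 give

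$$N^{1-r}\Gamma_r(N\theta)=N^{-r}D_r(N\theta)\Big(\tfrac1NA_g+B(\theta)\Big)^{-1}\to\Psi(\theta):=\Delta_r(\theta)B(\theta)^{-1}.$$

Passing to the limit in the recurrences, $S_k^{l}(S_k-1)^{l}\Psi=0$ for some $l$ on a Zariski dense set of $\theta$. Since $\Psi$ is rational, $(S_k-1)^l\Psi=0$ identically. So $\Psi$ is polynomial in each variable, and hence is a polynomial matrix.

Taking determinants yields the polynomial identity $p\det\Psi=\Delta_r^m$. Therefore $p$ inherits (1) from $\Delta_r$. ∎

## V. Distributed Algorithm Over Time-Varying Unbalanced Networks

We now show that hyperbolic data can always be handled. The idea is to express $1/p$ through the inverse of an average of positive definite matrices, which a network can compute without tuning.

### A. Reduction to Positive Definite Data

We need a multiple of $p$ that is the determinant of a definite pencil. For hyperbolic forms without real singular points, such multiples are constructed in [9], [10]. Determinants of structured data often have singular points, so we include a proof covering that case. Its global part follows the scheme reported by Kummer and Netzer [10]. Its local part uses blow-ups of real-rooted polynomials, an idea found in Kurdyka and Paunescu [13].

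We rely on three classical results.

(R) *Resolution* [14]. Let $X_0\subset\mathbb P^{q-1}$ be an irreducible hypersurface defined over $\mathbb R$. There is a finite sequence of blow-ups whose last strict transform $Y$ is smooth. Each center $Z_j$ is smooth, defined over $\mathbb R$, and a nowhere dense subset of the current strict transform $X_j$. The multiplicity of $X_j$ is locally constant along $Z_j$.

(F) *Flatness* [15]. Consider a homogeneous linear system whose coefficients are regular functions on a complex affine variety. Every holomorphic germ solving it is a combination, with holomorphic coefficients, of regular solutions.

(Q) *Hermitian positivity* [16]. A biform is a polynomial $P(y,\bar y)$ that is homogeneous of the same degree in $y$ and in $\bar y$. If a biform is positive for all $y\ne0$, then $\|y\|^{2l}P=\phi(y)^*H\phi(y)$ with $H\succ0$ for all large $l$. Here $\phi$ lists the monomials of the appropriate degree.

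**Lemma V.1** *(Local real relations):* Let $h$ be a real form of degree at least two, irreducible over $\mathbb C$ and hyperbolic in a direction $e$. Let $Y\to\{h=0\}$ be as in (R), and let $\zeta$ be a holomorphic lift of this map to $\mathbb C^q\setminus\{0\}$ near a complex point $y\in Y$. Then there is a real-analytic germ $\ell:(Y,y)\to\mathbb R^q$ with $\ell^\top\zeta=0$ and $\ell^\top e=1$.

*Proof:* Choose real linear coordinates $(z_0,\dots,z_{q-2},\lambda)$ in which $e=(0,\dots,0,1)$. Since $h(e)\ne0$, we may assume that the image of $y$ lies in the chart $z_0=1$. In the ring of complex-valued real-analytic germs on $(Y,y)$, we claim that

$$\lambda-\bar\lambda\in\mathcal I:=(z_1-\bar z_1,\dots,z_{q-2}-\bar z_{q-2}). \tag{8}$$

Given (8), $\operatorname{Im}\lambda=\sum_{i\ge1}\gamma_i\operatorname{Im}z_i$ with real germs $\gamma_i$. Then $\gamma_0=\lambda-\sum_{i\ge1}\gamma_iz_i$ is real, and $\ell=(-\gamma_0,\dots,-\gamma_{q-2},1)$ has the required properties.

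If $z(y)$ is not real, $\mathcal I$ is the unit ideal and (8) holds. Otherwise $\lambda(y)$ is real too. Let $y_j$ be the image of $y$ in $X_j$. We prove by descending induction on $j$ that (8) holds in any real ambient coordinates $(z,\lambda)$ at a real point $y_j$ in which $X_j$ has an equation that is a monic polynomial in $\lambda$, real-rooted for real $z$.

If $c$ is a power series with real coefficients, then $c(z)-\overline{c(z)}\in\mathcal I$. Thus (8) is unaffected by real changes of the coordinates $z$ and by shifts $\lambda\mapsto\lambda+c(z)$. After centering, Weierstrass preparation and such a shift, the equation is

$$f=\lambda^\mu+f_2(z)\lambda^{\mu-2}+\dots+f_\mu(z),\qquad f_l(0)=0 .$$

If $\mu=1$, then $\lambda=0$ on $X_j$ and we are done.

Suppose $\mu\ge2$. For real $z$, the sum of the squared roots is $-2f_2(z)\ge0$, and so it is $O(\|z\|^2)$. Hence $f_l=O(\|z\|^l)$, and $X_j$ has multiplicity $\mu$ at $y_j$. In particular, $j$ is not the last stage. If $y_j\notin Z_j$, the next blow-up is a local isomorphism and the induction hypothesis applies.

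If $y_j\in Z_j$, then $f$ vanishes to order $\mu$ along $Z_j$, so $\partial_\lambda^{\mu-1}f=\mu!\,\lambda$ vanishes on $Z_j$. After a real change of $z$,

$$Z_j=\{\lambda=z_1=\dots=z_k=0\},\qquad k\ge1,\qquad f_l\in(z_1,\dots,z_k)^l .$$

Therefore $\lambda=O(\max_{i\le k}|z_i|)$ on $X_j$. After renumbering, $y_{j+1}$ lies in the chart with $\lambda'=\lambda/z_1$, $z_i'=z_i/z_1$ for $2\le i\le k$, and $z_i'=z_i$ otherwise.

In this chart $X_{j+1}$ has the equation $f/z_1^\mu$, which is monic in $\lambda'$ and real-rooted for real $z'$. Let $\mathcal I'$ be the ideal in (8) formed from $z'$. Then $\lambda'-\bar\lambda'\in\mathcal I'$: trivially if $z'(y)$ is not real, and by induction otherwise. Finally, use the identity

$$z_1u-\overline{z_1u}=z_1(u-\bar u)+\bar u(z_1-\bar z_1).$$

Taking $u=z_i'$ for $2\le i\le k$ shows that $z_1\mathcal I'\subset\mathcal I$. Taking $u=\lambda'$ then gives (8). ∎

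**Proposition V.2** *(Definite multiples):* If a real form $p$ of positive degree is positively hyperbolic, there are real symmetric matrices $M_1,\dots,M_q\succ0$ and a real polynomial $\varphi$ such that $p\varphi=\det M$, where $M(\theta)=\sum_k\theta_kM_k$.

*Proof:* By taking block-diagonal sums, it suffices to treat one irreducible complex factor $h$. It satisfies (1), so it is real once normalized by $h(\mathbf 1)=1$. If $h$ is linear, its coefficients are positive and serve as the $M_k$.

Otherwise, take $Y$ from (R), with a real projective embedding and affine cone $\hat Y$. As a rational map, $Y\to\{h=0\}$ is given by forms $\tau_1,\dots,\tau_q$ of a common degree.

Fix $y\in Y$. The values $\ell(y)$ of the real germs satisfying $\ell^\top\zeta=0$ form a subspace of $\mathbb R^q$. By Lemma V.1, no nonzero $e\ge0$ is orthogonal to this subspace. By separation, it contains a positive vector.

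Let $\mathcal R$ be the algebra of functions $P(y,\bar y)/\|y\|^{2l}$ on $Y$, where $P$ is a biform of bidegree $(l,l)$. Via $y\mapsto(y,\bar y)$, it is the coordinate ring of the smooth affine variety $\{(y,y')\in Y\times Y:y^\top y'\ne0\}$. The same map identifies holomorphic germs on this variety with real-analytic germs on $Y$.

Apply (F) to the system

$$\sum_k\ell_k\tau_k\bar\tau_i=\sum_k\ell_k\bar\tau_k\tau_i=0,\qquad i=1,\dots,q,$$

divided by the appropriate power of $\|y\|^2$. Freeze the holomorphic coefficients at the given point and take real parts. This produces a real-valued $\ell\in\mathcal R^q$ that satisfies $\ell^\top\tau=0$ on $\hat Y$ and is positive at that point.

By compactness and a partition of unity, a combination of finitely many such solutions, with continuous coefficients, is positive on all of $Y$. By the Stone–Weierstrass theorem, the coefficients can be replaced by real-valued elements of $\mathcal R$. Clearing denominators gives real-valued biforms $P_k$ of a common bidegree, positive on $\hat Y\setminus\{0\}$, with $\sum_k\tau_kP_k=0$ on $\hat Y$.

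After multiplying by a power of $\|y\|^2$, we may assume that $Y$ is cut out by forms $g_i$ for which $|g_i|^2$ has the bidegree of the $P_k$. Adding a large multiple of $\sum_i|g_i|^2$ makes each $P_k$ positive for all $y\neq0$ without changing it on $\hat Y$. By (Q), there are $H_k\succ0$ with

$$\phi(y')^*\Big(\sum_k\tau_k(y)H_k\Big)\phi(y)=0 \tag{9}$$

for $y'=y\in\hat Y$. The left side is holomorphic in $(y,\bar y')$ and $\hat Y$ is irreducible, so (9) holds for all $y,y'\in\hat Y$.

Let $M_k$ be the compression of $H_k$ to the span of $\phi(\hat Y)$. Then $M(\tau(y))\phi(y)=0$. Thus $\det M$ vanishes on a Zariski dense subset of $\{h=0\}$, and $h$ divides it. Replacing each Hermitian $M_k$ by its real symmetric representation of twice the size squares the determinant and completes the proof. ∎

### B. Distributed Algorithm

The algorithm is a cascade of copies of one block, which combines matrix-weighted averaging [2], [3] with push-sum weights [17]. Agent $i$ holds a symmetric matrix $R_i\succeq2I$ and an input $z_i(t)$, and runs

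$$\begin{aligned}
\dot v_i&=\textstyle\sum_ja_{ij}v_j-d_iv_i, &\quad v_i(0)&=1,\\
\dot\eta_i&=\textstyle\sum_ja_{ij}v_jy_j-d_iv_iy_i, & \eta_i(0)&=0,\\
y_i&=W_i^{-1}(z_i+\eta_i), & W_i&=R_i+(v_i-1)I .
\end{aligned} \tag{10}$$

As in the unbalanced algorithm of [1], each agent knows its own degree $d_i$. All blocks share the scalar $v_i$.

**Lemma V.3** *(Convergence of the block):* Let the digraph be uniformly connected. If each $z_i(t)\to z_i^*$ exponentially, then each $y_i(t)\to y^*=(\sum_iR_i)^{-1}\sum_iz_i^*$ exponentially.

*Proof:* We have $v>0$, $\sum_iv_i=n$ and $\sum_i\eta_i=0$. In particular, $I\preceq W_i\preceq R_i+nI$.

Let $\bar d$ bound the degrees. Then $v_i(t')\ge e^{-\bar d(t'-t)}v_i(t)$ for $t'\ge t$, and $v_i(t+T)\ge\delta e^{-\bar dT}v_j(t)$ whenever $\int_t^{t+T}a_{ij}\ge\delta$. Starting from an agent with $v_j\ge1$ and using $n-1$ consecutive windows shows that all $v_i$ are bounded below by a positive constant.

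Put $\epsilon_i=z_i^*+\eta_i-W_iy^*$ and $e_i=W_i^{-1}\epsilon_i$. Then $\sum_i\epsilon_i=0$ and

$$\dot\epsilon=-(\mathsf L\operatorname{diag}(v)\otimes I)\big(e+\operatorname{diag}(W_i^{-1})(z-z^*)\big).$$

The forcing decays exponentially and has zero sum. It therefore suffices to prove uniform exponential stability of the unforced system on $\{\sum_i\epsilon_i=0\}$. For that system, $U=\sum_ie_i^\top W_ie_i$ satisfies

$$\dot U=-\sum_{i,j}a_{ij}v_j\|e_i-e_j\|^2,\qquad W_i\dot e_i=\sum_ja_{ij}v_j(e_j-e_i).$$

Let $\Theta=U(t)-U(t+T)$. The constants below do not depend on $t$. By the Cauchy–Schwarz inequality, $\|e_i(t')-e_i(t)\|^2\le c_1\Theta$ for $t'\in[t,t+T]$. Integrating $\dot U$ then bounds $\|e_i(t)-e_j(t)\|^2$ by $c_2\Theta$ on each edge with $\int_t^{t+T}a_{ij}\ge\delta$. By connectivity, the same holds for all pairs with a larger constant.

Since $\sum_iW_ie_i=0$,

$$U(t)=\min_u\sum_i(e_i-u)^\top W_i(e_i-u)\le c_3\Theta .$$

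Thus $U$ is nonincreasing and contracts by a fixed factor in each window. ∎

**Theorem V.4** *(Sufficiency):* Let $\mathcal C$ be compact and hyperbolic. There is a finite cascade of blocks (10), depending only on $\mathcal C$, whose outputs converge exponentially to the solution of (3) for every $n$, every uniformly connected digraph, all $A_i\in\mathcal C$ and all $b_i$. On fixed weight-balanced digraphs, the cascade is a linear protocol satisfying (P1).

*Proof:* Take $B_k$ from Lemma III.1(b), and take $M_k$ and $\varphi$ from Proposition V.2, scaled so that $M_k\succeq2I$. By a fixed rule, agent $i$ writes $A_i=B(\theta^i)$ with $\theta^i$ in the standard simplex. Let $\bar\theta$ and $\bar b$ be the network averages of the $\theta^i$ and the $b_i$. The solution is

$$B(\bar\theta)^{-1}\bar b=\varphi(\bar\theta)\,\det\big(M(\bar\theta)^{-1}\big)\operatorname{adj}\big(B(\bar\theta)\big)\,\bar b .$$

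Each of its entries is a fixed linear combination of products. Each product consists of one entry of $\bar b$, entries of $\bar\theta$, and entries of $M(\bar\theta)^{-1}$.

Lemma V.3 builds these products one factor at a time. A scalar block with $R_i=2$ and input $2(b_i)_l$ produces $\bar b_l$. Suppose that the agents already have signals $c_i(t)$ converging exponentially to a common value $c$.

- A scalar block with $R_i=2$ and input $2\theta^i_kc_i$ produces $\bar\theta_kc$.
- A block with $R_i=M(\theta^i)$, and input $c_i$ times the $l$th unit vector, produces the $l$th column of $M(\bar\theta)^{-1}c$.

Finitely many blocks thus produce all the products, and each agent combines them locally.

On a weight-balanced digraph, $v\equiv\mathbf 1$ and $\dot\eta_i=\sum_ja_{ij}(y_j-y_i)$. The cascade then has the form (4) with $J=0$. Its state consists of $b_i$ and the $\eta_i$ of all blocks, and its message consists of the $y_i$. The closed-loop matrix is block triangular, with diagonal blocks $0$ and $-(\mathsf L\otimes I)\operatorname{diag}(R_i^{-1})$. Since $\mathsf L+\mathsf L^\top\succeq0$, the function $\sum_i\eta_i^\top R_i^{-1}\eta_i$ does not increase along the flow of such a block. This gives (P1). ∎

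**Remark 2** *(Scope):* The dimension of the messages depends only on $\mathcal C$, but the proof gives no useful bound on it in general. For symmetric positive definite data, one block with $R_i=cA_i$, $z_i=cb_i$ and a large constant $c$ suffices. Theorem IV.4 places no restriction on nonlinear or adaptive algorithms, or on gains that depend on $n$. •

## VI. Examples

We call $\mathcal C$ *solvable* if the conditions of Theorem III.2 hold. Let $E_{ij}$ denote the matrix units.

*Singular data.* No class containing a singular matrix is solvable. This applies to the scalar class $\{0,1\}$, and to sensor fusion with rank-deficient positive semidefinite information matrices. Singular local matrices, which [1] allows, can thus be handled by a linear protocol on all rings only if its gains depend on the network.

*Nearly identical data.* A pair $\{B_1,B_2\}$ is solvable exactly when $B_1$ is invertible and $B_1^{-1}B_2$ has positive real eigenvalues. Hence $\{I,\ I+\epsilon(E_{12}-E_{21})\}$ is unsolvable for every $\epsilon\ne0$, although all of its equations are well conditioned for small $\epsilon$. For $m\ge2$, it follows that no class with an interior point in $\mathbb R^{m\times m}$ is solvable.

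*Beyond positive definiteness.* Let $m=3$, $N_1=E_{12}+E_{23}$ and $N_2=E_{21}-E_{32}$. Since $\det(cI+aN_1+bN_2)=c^3$, every compact set of matrices $I+aN_1+bN_2$ is solvable. However, $N_1$ is not diagonalizable and $N_1N_2=E_{11}-E_{22}$ is not nilpotent. So no common invertible left and right factors make $I$, $I+N_1$ and $I+N_2$ all symmetric positive definite, or all upper triangular.

*Pairwise tests do not suffice.* Let $m=2$. Any two of $I$, $I+E_{12}$ and $I-E_{21}$ form a solvable class. All three together do not, because the average of the last two has eigenvalues $1\pm\mathrm i/2$.

## VII. Conclusions and Future Work

A compact class of local matrices admits a tuning-free linear solver over directed networks exactly when it lies in an open hyperbolicity cone of the determinant on its span. Directed rings decide the matter: a class that can be handled on all rings can, with one more scalar state, be handled on all uniformly connected digraphs. Questions that remain open here include the least message dimension for a given class, sufficiency for noncompact classes, and the weakest dependence of the gains on $n$ that suffices for nonhyperbolic data.
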